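# How Many Reported Mistakes Does It Take to Repair a Labeling Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling functions are often repaired from examples of what the current labeler gets wrong. We determine how many such reports are needed. Labels are binary, and the truth lies in a class of rules of VC dimension $d$. The repair method has no unlabeled data. It deploys labelers, which may be probabilistic but may not abstain, and receives random examples of their mistakes.

Let $K=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. In the worst case, reducing the error from $8\varepsilon$ to $\varepsilon$ takes $\Theta(dK)$ reports. Reaching error $\varepsilon$ from scratch takes between $\Omega(dK^2)$ and $O(dK\log(1/\varepsilon))$ reports. The dependence on $\log(1/\varepsilon)$ is therefore quadratic, up to $\log\log$ factors. These lower bounds use rules that may abstain outside the data.

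For rules that never abstain, we determine the number of rounds exactly. With about $d/\delta$ reports per round, going from error $\delta^a$ to $\delta^b$ takes $(a+1)+\dots+b$ rounds, provided that $d$ and $1/\delta$ are large relative to $b$.

## 1 Introduction

Programmatic weak supervision labels training data by combining heuristics called labeling functions (LFs) [19]. Li et al. [16] repair LFs using a small labeled sample. In their experiments, half of this sample consists of datapoints that the current system gets wrong, and tens of examples often improve accuracy. They give no guarantee for the remaining data.

Examples of mistakes should be more informative than random examples. The difficulty is that they say little about what a repair will break.

**Example 1.** A review classifier has error 1%. A user supplies 20 reviews that it mislabels and 20 that it labels correctly. A new predicate fixes the first group and preserves the second. Yet it may also mislabel 2% of all reviews, since 20 correct examples would probably miss them. The next reports will expose this damage, and fixing it may cause more.

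*We ask how many reports, and how many rounds, this process needs.* One might expect $O(d)$ reports to halve the error, and hence $O(d\log(1/\varepsilon))$ reports to reach error $\varepsilon$. The best general upper bound we know of is $O(d\log^9(1/\varepsilon))$, due to Gluch and Urbanke [9]. We know of no earlier lower bound that grows faster than $d\log(1/\varepsilon)$. Our contributions are as follows.

- **The Cost of Repair.** We characterize the number of reports up to a constant factor for a constant-factor improvement, and up to one $\log\log$ factor in general (**Section 2**).
- **A Repair Algorithm.** Our algorithm halves the error with $O(dK)$ reports, for every class of rules. It deploys probabilistic labelers and need not run in polynomial time (**Section 3**).
- **Hard Rule Classes.** For rules that may abstain, $O(d\log(1/\varepsilon))$ reports are insufficient, even when $d=1$ and computation is unlimited (**Section 4**).
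- **The Number of Rounds.** For rules that never abstain and large enough $d$, the optimal numbers of rounds are the triangular numbers. We also show what unlabeled data and abstaining deployments change (**Section 5**).

All proofs appear in the appendices.

## 2 The Repair Framework

### 2.1 Rules, Labelers and Reports

Let $\mathcal X$ be a countable set of datapoints. A *rule* is a map $\mathcal X\to\{0,1,\bot\}$, where $\bot$ means that it abstains. Let $\mathcal H$ be a class of candidate rules. It *shatters* a set if its rules realize every $\{0,1\}$-labeling of that set. Its *VC dimension* is the largest size of a shattered set.

These are the partial concept classes of Alon et al. [1]. We call $\mathcal H$ *total* if its rules never abstain.

Datapoints follow an unknown distribution $D$. Their true labels come from an unknown $c\in\mathcal H$ that does not abstain on the support of $D$.

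A *labeler* is a map $\pi:\mathcal X\to[0,1]$ giving the probability of label 1. It is *hard* if its values are in $\{0,1\}$. Its error is
$$\operatorname{err}(\pi)=\mathbb E_{x\sim D}|\pi(x)-c(x)|.$$

**Definition 1 (Report).** A *report on $\pi$* is a pair $(x,c(x))$, where $x$ is drawn independently with probability $D(x)|\pi(x)-c(x)|/\operatorname{err}(\pi)$. If $\operatorname{err}(\pi)=0$, the report says so instead.

The two halves of the sample in [16] correspond to reports on $h$ and on $1-h$, where $h$ is the current labeler. A report on the constant $1/2$ is an ordinary labeled example.

### 2.2 The Repair Problem

**Definition 2 (Repair from reports).** A repair method receives $\mathcal H$, numbers $\varepsilon<\eta$, and a hard labeler of error at most $\eta$. It may adaptively request reports on any labelers, and it has no other access to $D$ or $c$. With probability at least $2/3$, it must return a labeler of error at most $\varepsilon$.

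Let $Q(d,\eta,\varepsilon)$ be the least number of reports that suffices for every class of VC dimension at most $d$. Learning from scratch is the case $\eta=1$. Logarithms are base 2, and we write
$$L=\log(1/\varepsilon),\qquad K=L/\log L.$$

**Theorem 1.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that, for all $d\ge1$, $\varepsilon\le\varepsilon_0$ and $8\varepsilon\le\eta\le1$,*
$$c_0\,dK\left(1+\frac{\log(\eta/\varepsilon)}{\log L}\right)\le Q(d,\eta,\varepsilon)\le C_0\,dK\log(\eta/\varepsilon).$$
*In particular, $Q(d,8\varepsilon,\varepsilon)=\Theta(dK)$, and $Q(d,1,\varepsilon)$ lies between $\Omega(dK^2)$ and $O(dKL)$.*

The classes in the lower bound are not total.

## 3 Repair Algorithm

Fix a hard labeler $h$ with error $\rho>0$. Call a datapoint *right* or *wrong* according to how $h$ labels it. Let $\nu$ be $D$ conditioned on the wrong points, so that reports on $h$ are samples from $\nu$.

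### 3.1 A Test for Wrong Points

A rule *confirms* $h$ at $x$ if it returns $h(x)$. It *overrules* $h$ at $x$ if it returns $1-h(x)$.

For a finite set $A$ and a tuple $Y=(y_1,\dots,y_m)$, let $\mathcal T(A,Y)$ consist of the sets $I\subseteq[m]$ for which some rule in $\mathcal H$

- confirms $h$ on $A$ and at every $y_i$ with $i\in I$, and
- overrules $h$ at every $y_i$ with $i\notin I$.

Define
$$\Phi(A,Y)=\sum_{I\in\mathcal T(A,Y)}2^{-|I|},\qquad
T_{A,Y}(x)=\mathbb 1\!\left[\Phi(A\cup\{x\},Y)\le\tfrac12\Phi(A,Y)\right].$$

The test flags $x$ if assuming that $h$ is right there eliminates half of the weight. Set $m=6000d$ and $\Psi(A)=\mathbb E_{Y\sim\nu^m}\log\Phi(A,Y)$.

**Lemma 1.** *If $A$ consists of right points, then $0\le\Psi(A)\le14d$ and the following hold.*

1. *For independent $Y\sim\nu^m$ and $y\sim\nu$, we have $\Pr[T_{A,Y}(y)=0]\le1/80$.*
2. *For every right point $x$, we have $\Pr_Y[T_{A,Y}(x)=1]\le\Psi(A)-\Psi(A\cup\{x\})$.*

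Thus the test finds most wrong points, and its false alarms are charged to a potential of size $O(d)$. This potential is shared by all steps of the algorithm. Most steps therefore have a much lower false alarm rate than $O(d)$ examples alone could ensure.

### 3.2 Combining the Tests

Each datapoint has a counter. The larger the counter, the less likely we are to flip its label. Let $k=O(K)$ be an integer with $k\ge24^3$ and $k\ge K$ that satisfies
$$1+\frac{6\log(4/\varepsilon)}{\log k}\le\frac k8. \tag{1}$$
Set $\lambda=k^{1/3}$.

> **Algorithm 1: HalveError**
>
> 1. Set $A_0=\emptyset$ and $\ell_0\equiv0$.
> 2. For $t=0,\dots,k-1$:
>    - Request $m$ reports on the labeler that flips $h(x)$ with probability $\lambda^{-\ell_t(x)}$.
>    - Draw $i$ uniformly from $\{0,\dots,m-1\}$. Form $A'_t$ by adding to $A_t$ the right points among the first $i$ reports. Form $A_{t+1}$ by adding the right points among all $m$.
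>    - Draw $Y_t\sim\nu^m$ using new reports on $h$. Set $g_t=T_{A'_t,Y_t}$.
>    - Where $g_t=0$, set $\ell_{t+1}=\ell_t+1$. Elsewhere set $\ell_{t+1}=\max(\ell_t-1,0)$.
> 3. Draw $\tau$ uniformly from $\{0,\dots,k-1\}$. Return $h$ flipped on $\{x:\ell_\tau(x)=0\}$.

**Lemma 2.** *If $\rho>\varepsilon$, HalveError returns a labeler of error at most $\rho/2$ with probability at least $1/8$.*

We repeat HalveError and keep its output only when further reports show an improvement. This gives the upper bound in Theorem 1.

## 4 Hard Rule Classes

Consider a graph whose positive points form an independent set and whose negative points form a clique. Such labelings have VC dimension at most 1.

Now join each positive to each negative with probability $1-\delta$. A new positive is adjacent to none of the reported positives, and usually to all reported negatives. After $J$ reports, about a $\delta^J$ fraction or more of the negatives looks exactly the same. If positives have mass below $\delta^J$, fixing them does more harm than good.

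We force this to happen in many successive stages without increasing the dimension.

### 4.1 The Template

Set
$$\delta=L^{-3},\qquad J=\lfloor K/10\rfloor,\qquad
E=\min\left\{J,\ 1+\left\lfloor\frac{\log(\eta/8\varepsilon)}{3\log L}\right\rfloor\right\},\qquad
\eta_s=4\varepsilon\delta^{s-E}.$$
For small $\varepsilon$ we have $4\varepsilon\le\delta^{3J}$. Consequently,
$$2\eta_1\le\eta,\qquad \eta_1\le\delta^{E+J},\qquad (1-\delta)^{EJ}\ge\tfrac12. \tag{2}$$

The *template* is a graph with $d$ parts, called *copies*, and no edges between copies. For each *tag* $s\in[E]$, each copy contains the following blocks of $M$ vertices:

- a block $P_s$ with label 1 and mass $\eta_s/d$;
- for each *depth* $j\in[s]$, a block $N_{s,j}$ with label 0 and mass $\delta^j/d$.

Mass is uniform within a block. The remaining mass goes to a dummy point with label 0. Within a copy, edges are drawn independently:

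| Endpoints | Edge probability |
|---|---|
| Two positives | $0$ |
| Two negatives with the same tag | $1$ |
| Two negatives with different tags | $1-\delta$ |
| $N_{s,j}$ and $P_t$, with $t<j$ | $0$ |
| $N_{s,j}$ and $P_t$, with $j\le t\le s$ | $1-\delta$ |
| $N_{s,j}$ and $P_t$, with $t>s$ | $1$ |

The initial labeler is the constant 0. Its error is at most $2\eta_1\le\eta$.

Reports from later stages would solve the current stage quickly. Later positives are too light to be reported, and deeper negatives look like much heavier negatives of smaller depth.

### 4.2 From the Template to Rules

Let $\Omega=\mathbb F_2^n\times\mathbb F_2^n$, with the nondegenerate bilinear form
$$B((p,q),(p',q'))=p\cdot q'+p'\cdot q.$$
An *embedding* assigns linearly independent vectors $z_v\in\Omega$ to the template vertices, so that $B(z_u,z_v)=1$ exactly on the edges.

The domain is $[d]\times[E]\times\Omega$ together with the dummy. Vertex $v$ becomes the datapoint $x_v=(\text{copy of }v,\text{tag of }v,z_v)$. Each embedding defines a distribution and a rule. The rule uses the template labels on these datapoints and the dummy, and abstains elsewhere. Let $\mathcal H$ consist of all these rules.

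**Lemma 3.** *The VC dimension of $\mathcal H$ is at most $d$.*

Appendix B shows that, for large $M$ and $n$, a budget of $E\lfloor dJ/10\rfloor$ reports is insufficient. This gives the lower bound in Theorem 1.

## 5 Rounds of Repair

### 5.1 The Exact Number of Rounds

In one *round*, a method submits a batch of requests before seeing any of their answers. For total classes, the following algorithm needs only hard labelers and a routine that finds a rule consistent with a sample.

> **Algorithm 2: Cascade$(h,k)$**
>
> 1. Set $F_0=\mathcal X$. Let $h_j$ denote $h$ flipped on $F_j$.
> 2. In round $j=1,\dots,k$:
>    - Request a sample $S_j$ of reports on $h_{j-1}$. In round 1, also request a sample $S_0$ of reports on $h$.
>    - Find $g_j\in\mathcal H$ consistent with $S_0\cup S_j$.
>    - Set $F_j=F_{j-1}\cap\{x:g_j(x)\ne h(x)\}$.
> 3. Return $h_k$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0\le a<b$ be integers, let $0<\delta\le1/2$, and let the initial error be at most $\delta^a$. Put $R=(a+1)+\dots+b$.*

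1. *For every total class of VC dimension at most $d$, repeated Cascade reaches error $\delta^b$ with probability at least $0.9$. It uses $R$ rounds with $O((bd/\delta)\log(b/\delta))$ reports each.*
2. *If $d\ge Cb^3$, there is a total class of VC dimension at most $d$ with the following property. Every method with fewer than $R$ rounds and at most $d/(Cb^3\delta)$ reports ends, on some instance, with error at least $\delta^{b-1}/(5b)$ with probability at least $1/2$.*

Fix $r$ and a sufficiently large $d$. The best error from scratch with $r$ rounds and $N$ reports is then $N^{-k+o(1)}$, where $k$ is the largest integer with $k(k+1)/2\le r$. The exponent improves only at rounds $1,3,6,10,\dots$

Taking $\delta=L^{-\Theta(1)}$ gives a second consequence. For total classes with $d\ge CL^3$, a method with $dL^{O(1)}$ reports needs $\Omega(K^2)$ rounds, and $O(K^2)$ rounds suffice for such a method.

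Other sample sizes give a bound that needs no probabilistic labelers.

**Corollary 1.** *For every total class, repeated Cascade reaches error $\varepsilon\le\varepsilon_0$ with probability at least $0.9$, using $O(dL^2\log L)$ reports on hard labelers.*

### 5.2 Unlabeled Data and Abstention

Take $a=1$ and $b=2$ in Theorem 2. A one-round repair that sees only reports needs $\Omega(d/\eta)$ of them to improve error $\eta$ by more than a factor of 10, for $d\ge 8C$ and $\eta\le1/2$. Balancing the sample does not help in this worst case.

Weak supervision offers two ways out. Both follow from known arguments.

**Proposition 1 (after [17]).** *Let $\mathcal H$ be total, let $D$ be known, and let $0<\gamma\le1/2$. Request $O((d/\gamma)\log(1/\gamma))$ reports on $h$. With probability at least $0.9$, any consistent $g\in\mathcal H$ that minimizes $D(g\ne h)$ satisfies $\operatorname{err}(g)\le2\gamma\operatorname{err}(h)$.*

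The repair cost in [16] counts changes on the labeled sample. Proposition 1 obtains a guarantee by counting changed labels on the unlabeled data.

**Proposition 2 (after [8, 20]).** *Suppose deployed labelers may abstain, and abstentions are never reported. Then $O(dL)$ reports suffice for every class, with a final labeler that never abstains.*

By Theorem 1, allowing deployments to abstain saves a factor of $L^{1-o(1)}$ in the worst case.

## 6 Related Work

**Repairing labeling functions.** RuleCleaner [16] chooses new rule outputs with an integer program and implements them by refining trees. We study the statistical limits of its sampling protocol. We count reports, and do not count the effort of finding them.

**Random counterexamples.** Angluin [2] introduced equivalence queries. Angluin and Dohrn [3] and Braverman et al. [6] study exact learning from random or symmetric counterexamples, with bounds in terms of class size or Littlestone dimension. These quantities can be infinite at VC dimension 1.

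The closest work is that of Gluch and Urbanke [9]. They study Definition 2 from scratch, for total classes and hard labelers. Corollary 1 improves their bound in that setting. Balcan and Hanneke [4] study mistake queries with access to unlabeled data.

**Boosting.** Balanced sampling goes back to Schapire [20]. Our counters follow boosting by filtering [8] and the clipped votes of [9]. Cascade resembles detector cascades [21] and Rejectron [11]. Karbasi and Larsen [15] prove round lower bounds for boosting with a weak-learning oracle. Our lower bounds allow full knowledge of the class.

**Shattering arguments.** Judging a point by its effect on the possible labelings of other points appears in [10, 12]. Lemma 1 uses a weighted count to obtain a bound linear in $d$. The connection between partial classes of dimension 1 and the clique versus independent set problem is from [1]. Our embedding argument is a quasirandom counting argument [7].

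## 7 Conclusions and Future Work

In our model, the worst-case number of reports needed to reach error $\varepsilon$ is $d\log^2(1/\varepsilon)$, up to $\log\log$ factors. For total classes of large enough dimension, the number of rounds follows an exact quadratic law.

The main open question is whether total classes also need nearly quadratically many reports. Our lower bound for them concerns rounds. The remaining $\log\log$ gap in Theorem 1 and the case of noisy reports are also open.

## A Proof of Theorem 1: Upper Bound

### A.1 Proof of Lemma 1

The true rule shows that $\emptyset\in\mathcal T(A,Y)$. The set system $\mathcal T(A,Y)$ has VC dimension at most $d$. Sauer's lemma [18] therefore gives
$$1\le\Phi(A,Y)\le|\mathcal T(A,Y)|\le(e|Y|/d)^d\le2^{14d}$$
for tuples of $m$ or $m+1$ wrong points. This bounds $\Psi$.

**Part 1.** Let $Y^+=(Y,y)$. Draw $I\in\mathcal T(A,Y^+)$ with probability $2^{-|I|}/\Phi(A,Y^+)$. The entropy of this distribution equals $\mathbb E|I|+\log\Phi(A,Y^+)$ and is at most $14d$. Hence $\mathbb E|I|\le14d$. The entries of $Y^+$ are exchangeable, so averaging over them gives $\Pr[m+1\in I]\le14d/(m+1)$.

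The sets containing $m+1$ have total weight $\Phi(A\cup\{y\},Y)/2$. The other sets have total weight at most $\Phi(A,Y)$. If $T_{A,Y}(y)=0$, the first weight exceeds $\Phi(A,Y)/4$, and so $\Pr[m+1\in I\mid Y^+]>1/5$. Thus
$$\Pr[T_{A,Y}(y)=0]\le70d/m\le1/80.$$

**Part 2.** Adding $x$ to $A$ never increases $\log\Phi(A,Y)$. It decreases it by at least 1 whenever $T_{A,Y}(x)=1$. Take expectations over $Y$. ∎

### A.2 Proof of Lemma 2

**Right points.** Let
$$W_t=\sum_{x\text{ right}}D(x)\lambda^{-\ell_t(x)}.$$
Call step $t$ *low* if $W_t\le\rho/4$, and *high* otherwise.

The labeler deployed in step $t$ has error at most $W_t+\rho$. In a high step, each report on it is therefore a right point with probability at least $1/5$. Conditioned on this event, its distribution is $\mu_t(x)=D(x)\lambda^{-\ell_t(x)}/W_t$. Put $q_t=\mu_t(g_t=1)$.

Condition on the history before a high step, and insert its reported right points one at a time. Report $i+1$ is independent of the first $i$. Apply Lemma 1(2) to each insertion and sum over $i$. Since $A'_t$ uses a uniform $i$ and $Y_t$ is fresh,
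$$\mathbb E[\Psi(A_t)-\Psi(A_{t+1})]\ge\frac m5\,\mathbb E q_t.$$
The potential never increases, so
$$\mathbb E\sum_{t\text{ high}}q_t\le70d/m<0.1.$$
With probability at least $0.9$, this sum is at most 1. Assume this event.

Call a high step *bad* if $q_t>\lambda^{-2}$, and *good* otherwise. There are at most $\lambda^2\le k/24$ bad steps. Every step satisfies $W_{t+1}\le\lambda W_t$. A good step satisfies
$$W_{t+1}\le(\lambda^{-1}+\lambda q_t)W_t\le2W_t/\lambda\le W_t/\sqrt\lambda.$$

Define $u_t=\max\{0,\lceil2\log_\lambda(4W_t/\rho)\rceil\}$, with $u_t=0$ if $W_t=0$. This quantity falls by at least 1 in a good step and rises by at most 2 in any step. By (1), $u_0\le k/8$. Since $u_k\ge0$,
$$3(\#\text{low}+\#\text{bad})\ge k-u_0\ge7k/8.$$
At least $k/4$ steps are therefore low. Overall, $\Pr[W_\tau\le\rho/4]\ge0.9/4$.

**Wrong points.** Whenever $\ell_t(y)>0$, the next update either increments or decrements that counter. Decrements cannot outnumber increments. Hence
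$$\#\{t<k:\ell_t(y)>0\}\le2\,\#\{t<k:g_t(y)=0\}.$$
Lemma 1(1) gives $\mathbb E\,\nu(\ell_\tau>0)\le1/40$. By Markov's inequality, $\nu(\ell_\tau>0)\le1/4$ except with probability $0.1$.

Both conclusions hold with probability at least $0.225-0.1=1/8$. The returned labeler then has error at most $W_\tau+\rho\,\nu(\ell_\tau>0)\le\rho/2$. ∎

### A.3 Repetition

Let $h'$ be the output of HalveError, and let $\rho'$ be its error. Request $k$ reports on $(h+h')/2$. On each report, evaluate
$$\mathbb 1[h(x)\ne c(x)]-\mathbb 1[h'(x)\ne c(x)].$$
Its expectation is $(\rho-\rho')/(\rho+\rho')$. Replace $h$ by $h'$ if the sample mean is at least $1/6$.

By Hoeffding's inequality [14], except with probability $e^{-k/72}$, we accept when $\rho'\le\rho/2$ and reject when $\rho'>\rho$. If a report ever announces zero error, we return that labeler.

Let $p=\lceil\log(\eta/\varepsilon)\rceil$, and repeat $160p$ times. For small $\varepsilon$, all comparisons behave as stated except with probability $1/20$. While the error exceeds $\varepsilon$, each call succeeds with conditional probability at least $1/8$. The expected number of calls until there are $p$ successes, or the error is at most $\varepsilon$, is thus at most $8p$. By Markov's inequality, $160p$ calls suffice except with probability $1/20$.

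We use $160p(2m+1)k=O(dK\log(\eta/\varepsilon))$ reports. ∎

## B Proof of Theorem 1: Lower Bound

### B.1 Proof of Lemma 3

Consider two datapoints in the same copy, with vectors $z$ and $z'$. Labeling both 1 requires $B(z,z')=0$.

If their tags agree, labeling both 0 requires $B(z,z')=1$. If their tags differ, labeling the smaller tag 0 and the larger tag 1 requires $B(z,z')=1$. In neither case is the pair shattered.

The dummy always has label 0. A shattered set therefore has at most one point from each copy. ∎

### B.2 What a Labeler Can Distinguish

Put $Q=E\lfloor dJ/10\rfloor$ and $\gamma=\delta\varepsilon/100$.

For a block $\beta$, a vertex set $S$ and a pattern $\alpha\in\{0,1\}^S$, let $w_\beta(\alpha)$ be the probability that a new vertex of $\beta$ would have adjacency pattern $\alpha$ to $S$. This probability is computed from the table in Section 4.1.

Call a template *regular* if the following holds for all $\beta$, all $S$ with $|S|\le Q$, and all $\alpha$. The number of vertices in $\beta\setminus S$ with pattern $\alpha$ is within $\gamma2^{-Q}M$ of $w_\beta(\alpha)M$.

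The number of these conditions is polynomial in $M$. Each fails with probability exponentially small in $M$. Regular templates therefore exist for all large $M$, and we use one.

**Lemma 4.** *There are $M$ and $n$ such that, for every deterministic repair method, a uniformly random embedding has the following property with probability at least $0.99$.*

*Take any sequence of at most $Q$ template vertices or dummies, and let $S$ be its set of vertices. Let $\pi$ be the labeler that the method submits or returns after these reports. There are numbers $\bar\pi(i,s,\alpha)\in[0,1]$ such that every block $\beta$, with copy $i$ and tag $s$, satisfies*
$$\left|\frac1M\sum_{v\in\beta}\pi(x_v)-\sum_\alpha w_\beta(\alpha)\bar\pi(i,s,\alpha)\right|\le3\gamma. \tag{3}$$

*Proof.* Here $o(1)$ refers to $n\to\infty$ with $M$ fixed, uniformly over methods.

The matrix $((-1)^{B(z,z')})$ is a Hadamard matrix of order $2^{2n}$. For independent uniform $z,z'$, it follows that
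$$\left|\mathbb E f(z)f'(z')(-1)^{B(z,z')}\right|\le2^{-n}\|f\|_\infty\|f'\|_\infty.$$

Let the vectors $z_v$ be independent and uniform. For a vertex set $U$, let $G_U$ be the event that all pairs in $U$ have their prescribed $B$-values. Expand its indicator as a product of factors $(1\pm(-1)^{B(z_u,z_v)})/2$. In each nonconstant term, choose a pair that occurs, fix all other vectors, and apply the preceding inequality. For uniformly bounded functions $f_v$, we obtain
$$\mathbb E\Big[\mathbb 1_{G_U}\prod_{v\in U}f_v(z_v)\Big]=2^{-\binom{|U|}2}\prod_{v\in U}\mathbb E f_v+o(1). \tag{4}$$

Let $V$ be the set of all vertices. By (4), the probability of $G_V$ is bounded away from zero. Linear dependence has probability $o(1)$. We may therefore work with independent vectors conditioned on $G_V$.

Fix a report sequence and a block $\beta$. Condition on linearly independent vectors for $S$ with the prescribed $B$-values. This determines $\pi$.

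Let $\Omega_\alpha$ be the set of vectors whose $B$-values against $S$ form the pattern $\alpha$. It has density $2^{-|S|}$. Define $\bar\pi(i,s,\alpha)$ as the mean of $\pi(i,s,\cdot)$ on $\Omega_\alpha$. For $v\notin S$, let $\alpha(v)$ be its pattern. For $v\in\beta\setminus S$, put $\xi_v=\pi(x_v)-\bar\pi(i,s,\alpha(v))$.

Apply (4) with $U=V\setminus S$. Take $f_v$ to be the indicator of $\Omega_{\alpha(v)}$, multiplied by $e^{\theta\xi_v}$ when $v\in\beta$. Divide by the same expression at $\theta=0$. Hoeffding's lemma gives
$$\mathbb E\Big[e^{\theta\sum_v\xi_v}\,\Big|\,G_V,(z_u)_{u\in S}\Big]\le e^{M\theta^2/8}+o(1).$$
Taking $\theta=\pm4\gamma$ shows that $|\sum_v\xi_v|>\gamma M$ with probability at most $2e^{-2\gamma^2M}+o(1)$.

There are polynomially many sequences and blocks in $M$. Choose $M\ge Q/\gamma$ large, and then $n$ large, so that the union bound is below $0.01$. The deviation above, regularity, and the vertices of $S$ each contribute at most $\gamma$ to (3). ∎

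Call the error computed from the approximations in (3) the *ideal error*. On any union of blocks, it differs from the actual error mass by at most $3\gamma$.

### B.3 The Stages Must Be Solved in Order

Fix the method's random choices and an embedding that satisfies Lemma 4. We may assume that the method requests exactly $Q$ reports. Divide them into $E$ phases of equal length. Treat the returned labeler as submitted at the end of phase $E$.

During phase $t$, call these blocks *hidden*:

- $P_s$ with $s>t$;
- $N_{s,j}$ with $j>t+1$.

A copy becomes *broken* when a report comes from one of its currently hidden blocks. Suppose that at most $d/10$ copies are broken, and consider a labeler $\pi$ submitted in phase $t$.

**The error is at least $\eta_t/3$.** At most $d/10$ copies have received more than $J$ reports in this phase. At most $d/10$ have received more than $EJ$ reports overall. So at least $0.7d$ copies are unbroken and exceed neither count. Fix one of them.

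Its reported positives have tags at most $t$, and its reported negatives have depths at most $t+1$. Positives of tag $t$ and negatives of depth $t+1$ were hidden in all earlier phases. At most $J$ vertices of these two kinds have therefore been reported.

Let $\alpha$ be the pattern that is adjacent to the reported negatives of depth at most $t$ in this copy, and to no other reported vertex. We read its probabilities from the table.

- For a new vertex of $P_t$, every required non-edge is certain.
- For a new vertex of $N_{t,t}$, a required non-edge has probability $\delta$ for the two kinds above, and is otherwise certain. Here a negative of depth $t+1$ has a tag different from $t$.
- For both blocks, every required edge has probability at least $1-\delta$.

By (2), $w_{P_t}(\alpha)\ge1/2$ and $w_{N_{t,t}}(\alpha)\ge\delta^J/2$. Both blocks have tag $t$, so they share the value $\bar\pi$ for this pattern. Their ideal error is at least
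$$\frac{\eta_t}{2d}(1-\bar\pi)+\frac{\delta^{t+J}}{2d}\bar\pi\ge\frac{\eta_t}{2d},$$
again by (2). Summing over these copies gives
$$\operatorname{err}(\pi)\ge0.35\eta_t-3\gamma\ge\eta_t/3. \tag{5}$$

**The next report breaks a new copy with probability at most $9\delta$.** Hidden positives have total mass at most $2\delta\eta_t$. By (5), this is at most $6\delta\operatorname{err}(\pi)$.

In an unbroken copy, fix a tag $s$. All blocks $N_{s,j}$ with $j\ge t+1$ have the same pattern distribution. Indeed, none is adjacent to a reported positive, and edge probabilities between negatives depend only on tags.

The ideal error on $N_{s,j}$ is thus $\delta^{j-t-1}$ times that on $N_{s,t+1}$. Summing over depths, tags and unbroken copies, the actual error mass on their hidden negatives is at most
$$2\delta(\operatorname{err}(\pi)+3\gamma)+3\gamma\le3\delta\operatorname{err}(\pi).$$
Dividing both contributions by $\operatorname{err}(\pi)$ proves the claim.

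**Conclusion.** Stop counting once more than $d/10$ copies are broken. The expected number of breaks is at most $9\delta Q\le d/L$. By Markov's inequality, the threshold is crossed with probability at most $10/L$. Otherwise, (5) shows that the final error is at least $\eta_E/3>\varepsilon$.

Now average over embeddings and the method's random choices. On some embedding, the method fails with probability at least $0.99(1-10/L)>1/3$. Finally, since $\eta\le1$,
$$Q=\Omega(dJE)=\Omega\!\left(dK\left(1+\frac{\log(\eta/\varepsilon)}{\log L}\right)\right).\qquad∎$$

## C Proof of Theorem 2

### C.1 Upper Bound and Corollary 1

We use the theorem of Blumer et al. [5]. For a total class of VC dimension $d$ and $\gamma\le1/2$, take $O((d\log(1/\gamma)+\log(1/\zeta))/\gamma)$ independent examples labeled by $c$. With probability $1-\zeta$, every consistent rule has error at most $\gamma$ under the sampling distribution.

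In Cascade, choose sample sizes that give error $\gamma_0$ for $S_0$ and error $\gamma$ for each other sample. Let $\rho=\operatorname{err}(h)$. A mistake of $h_j$ has one of two forms:

- It is an unflipped mistake of $h$. Then some $g_i$ with $i\le j$ also errs there.
- It is a flipped point on which $h$ was right. Then both $h_{j-1}$ and $g_j$ err there.

Hence $\operatorname{err}(h_j)\le j\gamma_0\rho+\gamma\operatorname{err}(h_{j-1})$, and
$$\operatorname{err}(h_k)\le\gamma^k+\frac{k\gamma_0\rho}{1-\gamma}. \tag{6}$$

For Theorem 2(1), take $\gamma=\gamma_0=\delta/(4b)$ and $\zeta=1/(20R)$. By (6), Cascade$(h,k)$ turns error $\delta^{k-1}$ into error at most $\delta^k$. Apply it for $k=a+1,\dots,b$, and take a union bound over the at most $2R$ samples.

For Corollary 1, take $k=\lceil L\rceil+2$, $\gamma=1/2$, $\gamma_0=1/(4k)$ and $\zeta=1/(20k^2)$. One call uses $O(dL\log L)$ reports and returns error at most $\varepsilon/4+\rho/2$. After $k$ calls, the error is at most $\varepsilon$. ∎

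### C.2 Lower Bound

**The class.** Order the $R$ pairs $(k,j)$ with $a<k\le b$ and $1\le j\le k$ lexicographically. Use them to index the rounds. A method with fewer rounds can add empty ones, so its output counts as a labeler submitted in round $(b,b)$.

Let $\mathbb F$ be a large finite field. Apart from a dummy with label 0, a datapoint consists of a copy $i\in[d']$, a tag $k$, and $k$ points of $\mathbb F^2$.

A rule chooses one nonvertical line for each triple $(i,k,j)$. A datapoint has *mark $j$* if its $j$th point lies on the corresponding line. We say that this mark has index $(k,j)$. The label is 1 exactly when the set of marks is $\{1\}$.

On $p$ datapoints of one copy, each line induces at most $(p+1)^2$ patterns. Shattering requires $2^p\le(p+1)^{2R}$, so $p\le C_1b^3$ for an absolute constant $C_1$. Set $d'=\lfloor d/(C_1b^3)\rfloor$ and $C=1000C_1$. The class is total and has VC dimension at most $d$. The method has at most $d'/(500\delta)$ reports.

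**The instance.** Choose all lines independently and uniformly. For each copy and tag $k$, create the following blocks of $M$ datapoints:

| Block | Marks | Mass, multiplied by $4bd'$ |
|---|---|---|
| $P_k$ | $\{1\}$ | $\delta^{k-1}$ |
| $N_{k,1}$ | none | $1$ |
| $N_{k,j}$, for $2\le j\le k$ | $\{1,j\}$ | $\delta^{j-1}$ |

Draw marked coordinates uniformly from their lines and all others uniformly from $\mathbb F^2$. As $|\mathbb F|\to\infty$, repeated datapoints and accidental marks have probability $o(1)$.

The blocks have total mass at most $3/4$, and the dummy takes the rest. The initial labeler 0 has error at most $\delta^a$.

In round $(k,j)$, a block is *hidden* if it has a mark with a later index. Define broken copies as in Appendix B.

**Unrevealed marks do not matter.** Fix a possible history by listing the blocks and positions of the reports in each earlier round. In a copy unbroken under this list, the lines with index $(k,j)$ or later are independent of the listed datapoints. Condition on those datapoints, the earlier lines of this copy, and the method's random choices. This fixes each labeler $\pi$ of the current round.

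Two independent uniform points on a random nonvertical line are within total variation $1/|\mathbb F|$ of two independent uniform points of $\mathbb F^2$. A block has at most two marks. Therefore the mean of $\pi$ under a block's generating distribution has variance at most $2/|\mathbb F|$ over the remaining lines. Its expectation depends only on the copy, the tag, and the marks with indices before $(k,j)$.

Given the lines, the unlisted datapoints are independent. Their average concentrates exponentially in $M$ by Hoeffding's inequality, and the listed ones contribute $O(1/M)$. The number of histories is polynomial in $M$.

Choose $M$ large and then $|\mathbb F|$ large. With probability at least $0.99$, the following holds for all histories. In an unbroken copy, blocks with the same tag and the same earlier marks have equal averages of $\pi$, up to any prescribed tolerance. We take this tolerance small enough for the slack in the bounds below.

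**Counting breaks.** Suppose at most $d'/10$ copies are broken at the start of round $(k,j)$. The blocks $P_k$ and $N_{k,j}$ have the same earlier marks and opposite labels. Also, $N_{k,j}$ is at least as heavy. Up to the tolerance, the error is therefore at least $0.9\,\delta^{k-1}/(4b)$. Hence
$$\operatorname{err}(\pi)\ge\delta^{k-1}/(5b). \tag{7}$$

Hidden positives have mass at most $2\delta^k/(4b)\le2.5\delta\operatorname{err}(\pi)$.

A hidden negative block of tag $k$ has the same earlier marks as $N_{k,j}$. One of tag $k'>k$ has the same earlier marks as $N_{k',1}$. For each tag, the hidden negatives weigh at most $2\delta$ times this comparison block. Their error mass in unbroken copies is thus at most $2.5\delta\operatorname{err}(\pi)$.

So a report hits a hidden block of a copy that was unbroken at the start of the round with probability at most $5\delta$. Over all rounds that start within the threshold, the expected number of breaks is at most $d'/100$. With probability at least $0.9$, the threshold is never crossed.

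Then (7) applies to the output with $k=b$. Averaging over the random instance completes the proof. ∎

## D Proofs of Propositions 1 and 2

**Proposition 1.** Let $\rho=\operatorname{err}(h)$. The true rule is consistent, so $D(g\ne h)\le\rho$. By the theorem of [5] stated above, $g$ fixes mistakes of mass at least $(1-\gamma)\rho$ with probability at least $0.9$. Its other changes then have mass at most $\gamma\rho$. Its error is at most $2\gamma\rho$. ∎

**Proposition 2.** From $100d$ examples, the one-inclusion predictor has expected error at most $1/100$ under the sampling distribution [13]. This also holds for partial classes [1].

Given predictors $g_1,\dots,g_t$, let $M_t(x,y)$ count those that disagree with $y$ at $x$. Deploy the labeler that, for each $y\in\{0,1\}$, outputs $1-y$ with probability $9^{M_t(x,y)-t}/2$, and otherwise abstains.

Its reports follow $D$ reweighted by $9^{M_t(x,c(x))}$. Train $g_{t+1}$ on $100d$ of them. By induction,
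$$\mathbb E\,9^{M_t(x,c(x))}\le1.08^t.$$
The majority vote errs only where this weight is at least $3^t$. Its expected error is therefore at most $0.36^t$. Take $t=O(L)$ and apply Markov's inequality. ∎
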